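# Locality in Scalable MARL by Variable Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a large network can plan from nearby information when long-run value depends little on distant agents. For average rewards, Chakraborty, Rege, Monteleoni and Chen (2026) certify this by the condition $\rho(H^\pi)<1$, where $H^\pi=E^{\mathrm s}+E^{\mathrm a}\Pi(\pi)$ combines the sensitivities of the environment and of the policy. We give a shorter and more elementary proof of their main theorem. Dobrushin's one-variable averaging inequality, applied to each next state and then to each action, produces $H^\pi$ with no coupling. Everything else follows from the nonnegativity of one $n\times n$ resolvent. It dominates the powers of $(H^\pi)^\top$, and it yields a single estimate that gives existence, uniqueness and decay of the Poisson solution. The proof covers the full statement and removes two of its hypotheses: compactness of the policy class and irreducibility of the chain.

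**Keywords:** Multi-agent reinforcement learning, Poisson equation, Dobrushin condition

## 1. Introduction

The joint state space of $n$ cooperating agents is exponentially large, so scalable methods in multi-agent reinforcement learning (MARL) replace global value functions by functions of a few nearby agents. This is justified when changing one agent's state has little effect on the value collected far away. With average rewards there is no discount factor to enforce such decay, and it has to be derived from the weakness of the interactions (Qu et al., 2020).

Chakraborty et al. (2026) measure those interactions by $H^\pi=E^{\mathrm s}+E^{\mathrm a}\Pi(\pi)$. The matrices $E^{\mathrm s}$ and $E^{\mathrm a}$ record the response of next states to states and to actions, and $\Pi(\pi)$ records the response of actions to states. Their main theorem, titled "Policy-uniform contraction and Poisson decay," assumes that $\sup_\pi\rho(H^\pi)<1$ over a compact policy class. It concludes that the transition operator $T^\pi$ shrinks the vector $\delta(f)$ of coordinatewise oscillations geometrically, with a constant common to all policies. For irreducible chains it also shows that the Poisson solution exists, is unique up to a constant, and obeys $\delta(h^\pi)\le (I-(H^\pi)^\top)^{-1}\delta(r^\pi)$.

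Their proof uses three constructions: two layers of maximal couplings, a policy-dependent weighted norm, and an operator series on the space of functions modulo constants. We show that none of them is needed.

First, we treat states, actions and next states as $3n$ variables of the same kind. Applying $T^\pi$ then means averaging out $2n$ of them, one at a time. Each average obeys a chain rule (Lemma 1), and the terms add up to $H^\pi$ (Lemma 2). Second, we estimate the Poisson solution before showing that it exists. Every function $h$ satisfies
$$
\delta(h)\ \le\ \big(I-(H^\pi)^\top\big)^{-1}\,\delta(h-T^\pi h).
$$
This is already the decay bound. It also forces the kernel of $I-T^\pi$ to consist of constants, which gives uniqueness and, by counting dimensions, existence. Third, the uniform constant comes from bounding one term of a nonnegative series by its sum. The result is Theorem 3.

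**Related work.** The individual tools are classical, and our contribution is the short route through them. Lemma 1 is the single-site "dusting lemma" from the theory of Dobrushin (1968). Fernández and Maillard (2005) iterate it along an ordered set of sites, and Lemma 2 applies their idea to the order states, actions, next states. In networked MARL, Qu et al. (2020) and Alfano and Rebeschini (2021) propagate oscillations through an inequality for product measures, under sum conditions on an interaction matrix. We know of no proof of the full spectral, policy-uniform theorem other than the original. Appendix A gives further attributions.

## 2. Setup and preliminaries

We use the model of Chakraborty et al. (2026). The state space $\mathcal S=\prod_{i=1}^n\mathcal S_i$ and the action space $\mathcal A=\prod_{k=1}^n\mathcal A_k$ are finite. From state $s$, the action $a$ and the next state $y$ are drawn according to
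$$
\pi(a\mid s)=\prod_{k=1}^n\pi_k(a_k\mid s),\qquad P(y\mid s,a)=\prod_{j=1}^nP_j(y_j\mid s,a).
$$
This includes product policies in which $\pi_k$ reads only a subset $O_k$ of the coordinates. The state chain has kernel $P^\pi(y\mid s)=\sum_a\pi(a\mid s)P(y\mid s,a)$, and $T^\pi f(s)=\sum_yP^\pi(y\mid s)f(y)$.

**Average reward and the Poisson equation.** Like every finite chain, $P^\pi$ has a stationary distribution $d^\pi$. For a reward $r(s,a)$, put $r^\pi(s)=\sum_a\pi(a\mid s)r(s,a)$ and $\bar r^\pi=\sum_sd^\pi(s)r^\pi(s)$. The Poisson equation is
$$
h-T^\pi h=r^\pi-\bar r^\pi. \tag{1}
$$

**Coordinatewise oscillations.** Let $F$ be a real function of several variables, each ranging over a finite set. For a variable $v$, let $\delta_v(F)$ be the maximum of $|F(z)-F(z')|$ over arguments $z,z'$ that agree outside $v$. For a conditional distribution $p(\cdot\mid z)$, let $\delta_v(p)$ be the maximum, over the same pairs, of the total variation distance $\frac12\sum_u|p(u\mid z)-p(u\mid z')|$.

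For $f:\mathcal S\to\mathbb R$, write $\delta_i(f)$ for the oscillation in coordinate $i$ and $\delta(f)=(\delta_i(f))_{i=1}^n$. The map $\delta$ is subadditive and ignores additive constants. It vanishes only on constants, since single-coordinate changes connect any two states.

**Three sensitivity matrices.** In this notation, the matrices of Chakraborty et al. are
$$
E^{\mathrm s}_{j\leftarrow i}=\delta_{s_i}(P_j),\qquad
E^{\mathrm a}_{j\leftarrow k}=\delta_{a_k}(P_j),\qquad
\Pi_{k\leftarrow i}(\pi)=\delta_{s_i}(\pi_k),
$$
where the left index is the row. Their entries lie in $[0,1]$, so those of $H^\pi=E^{\mathrm s}+E^{\mathrm a}\Pi(\pi)$ lie in $[0,n+1]$.

**Nonnegative matrices.** Inequalities between vectors or matrices are entrywise. We write $\rho(M)$ for the spectral radius and $\|M\|_\infty$ for the largest absolute row sum. We use the Neumann series (Horn and Johnson, 2013, Section 5.6): for a square matrix $M$ and $\lambda>\rho(M)$,
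$$
(\lambda I-M)^{-1}=\sum_{t\ge0}\lambda^{-t-1}M^t. \tag{2}
$$
When $M\ge0$, every term of this series is nonnegative.

## 3. Variable elimination and locality

This section states the chain rule, the one-step bound and the theorem. Appendix B contains the complete proofs.

A variable can affect an average by changing the function being averaged or by changing the weights. The first lemma has one term for each effect.

**Lemma 1 (Chain rule for oscillations).** *Let $G(z)=\sum_up(u\mid z)F(z,u)$, where $u$ is a single variable and $z$ is the list of the others. For each variable $v$ in $z$,*
$$
\delta_v(G)\ \le\ \delta_v(F)+\delta_v(p)\,\delta_u(F).
$$

Eliminating $u$ therefore passes its oscillation only to the variables on which its distribution depends. Next states pass theirs to states and actions, with weights $E^{\mathrm s}$ and $E^{\mathrm a}$. Actions then pass theirs to states, with weights $\Pi(\pi)$.

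**Lemma 2 (One-step bound).** *For any product policy $\pi$ and any $f:\mathcal S\to\mathbb R$,*
$$
\delta(T^\pi f)\ \le\ (H^\pi)^\top\delta(f).
$$

Chakraborty et al. obtain this bound by coupling. Once it is available, the rest of our proof is linear algebra.

**Theorem 3 (Uniform contraction and Poisson decay).** *Let $\Pi_{\mathrm{pol}}$ be any nonempty class of product policies with $\lambda_\star:=\sup_{\pi\in\Pi_{\mathrm{pol}}}\rho(H^\pi)<1$. The following hold for each $\pi\in\Pi_{\mathrm{pol}}$.*

*(i) For all $f:\mathcal S\to\mathbb R$ and all integers $t\ge0$,*
$$
\delta\big((T^\pi)^tf\big)\le\big((H^\pi)^\top\big)^t\delta(f).
$$

*(ii) For each $\bar\lambda\in(\lambda_\star,1)$ there is a constant $C_{\bar\lambda}\ge1$, depending only on $n$ and $\bar\lambda-\lambda_\star$, such that for all $f$ and $t$,*
$$
\big\|\delta\big((T^\pi)^tf\big)\big\|_\infty\le C_{\bar\lambda}\,\bar\lambda^t\,\|\delta(f)\|_\infty .
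$$

*(iii) The stationary distribution $d^\pi$ is unique. Equation (1) is solvable, any two solutions differ by a constant, and each solution $h^\pi$ obeys*
$$
\delta(h^\pi)\ \le\ \sum_{t\ge0}\big((H^\pi)^\top\big)^t\delta(r^\pi)\ =\ \big(I-(H^\pi)^\top\big)^{-1}\delta(r^\pi).
$$

The theorem of Chakraborty et al. is the case in which $\Pi_{\mathrm{pol}}$ is compact and, for (iii), each $P^\pi$ is irreducible. The two proofs differ in all three parts.

- *One step.* The original couples the actions, couples the next states conditionally on them, and converts disagreement probabilities into oscillations. Here one algebraic identity handles both the environment and the policy.
- *Uniform constant.* The original builds a weighted norm from the resolvent, proves contraction in that norm, and compares it with the sup norm using continuity and compactness. Here the bound on powers is read directly from (2), and Cramer's rule makes it uniform.
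- *Poisson equation.* The original norms a quotient space, sums an operator series there, lifts the sum to a function, identifies a leftover constant, and bounds the series term by term. Here one inequality and the rank–nullity theorem suffice.

**A relay example.** The constant in (ii) must depend on $n$, and the bound in (iii) can be attained. Take binary states and actions, with $a_k=s_k$. Let $y_1$ be a fair coin and let $y_{j+1}=a_j$ for $j<n$. The state is uniform after $n$ steps, so the chain is irreducible. The only nonzero entries of $H^\pi$ are $H^\pi_{j+1\leftarrow j}=1$, so $\rho(H^\pi)=0$.

For $f(s)=s_n$ we have $(T^\pi)^{n-1}f(s)=s_1$, which forces $C_{\bar\lambda}\ge\bar\lambda^{-(n-1)}$. For $r(s,a)=s_n$, the function $h^\pi(s)=s_1+\dots+s_n$ solves (1), and both sides of the bound in (iii) equal $(1,\dots,1)^\top$.

## 4. Conclusion

The spectral certificate of Chakraborty et al. (2026) rests on two elementary facts. Oscillations obey a chain rule under averaging, and the resolvent of a nonnegative matrix is nonnegative at real points beyond its spectral radius. The first accounts for the form $E^{\mathrm s}+E^{\mathrm a}\Pi(\pi)$, and the second gives uniform contraction and Poisson decay. Neither involves a topology on policies or the irreducibility of the chain, so the certificate also covers noncompact policy classes and chains with transient states.

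## References

C. Alfano and P. Rebeschini. Dimension-free rates for natural policy gradient in multi-agent reinforcement learning. arXiv:2109.11692, 2021.

G. Bresler and D. Nagaraj. Stein's method for stationary distributions of Markov chains and application to Ising models. *Annals of Applied Probability*, 29(5), 2019. arXiv:1712.05743.

S. Chakraborty, A. K. Rege, C. Monteleoni, and L. Chen. A unified framework for locality in scalable MARL. arXiv:2602.16966, 2026.

V. Deveaux and R. Fernández. Partially ordered models. arXiv:1002.4868, 2010.

R. L. Dobrushin. The description of a random field by means of conditional probabilities and conditions of its regularity. *Theory of Probability and Its Applications*, 13(2):197–224, 1968.

R. Fernández and G. Maillard. Chains with complete connections: General theory, uniqueness, loss of memory and mixing properties. *Journal of Statistical Physics*, 118, 2005. Numbering follows arXiv:math/0305026.

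H. Föllmer. A covariance estimate for Gibbs measures. *Journal of Functional Analysis*, 46:387–395, 1982.

R. A. Horn and C. R. Johnson. *Matrix Analysis*. Second edition, Cambridge University Press, 2013.

A. Kontorovich and M. Raginsky. Concentration of measure without independence: A unified approach via the martingale method. arXiv:1602.00721, 2016.

G. Qu, Y. Lin, A. Wierman, and N. Li. Scalable multi-agent reinforcement learning for networked systems with average reward. *NeurIPS*, 2020. arXiv:2006.06626.

G. Reinert and N. Ross. Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. *Annals of Applied Probability*, 29(5):3201–3229, 2019.

B. Simon. *The Statistical Mechanics of Lattice Gases, Volume I*. Princeton University Press, 1993.

Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen, and A. Wierman. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. arXiv:2211.17116, 2022.

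Y. Zhang, Y. Murthy, L. Shi, and A. Wierman. Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies. arXiv:2611.04072, 2026.

## Appendix A. Related work

The name "dusting lemma" comes from an interpretation by Aizenman, reported in Simon (1993). Fernández and Maillard (2005, Lemma 7.4) give a multisite version. Their Theorem 5.3(i) bounds iterated averages by a sum over paths, and Lemma 2 can be read as an instance of that bound. We prove it directly. Deveaux and Fernández (2010) use dusting on partially ordered sites. A matrix $V$ with $\delta(Tf)\le V\delta(f)$ for all $f$ is known as a Wasserstein matrix for $T$, following Föllmer; see Kontorovich and Raginsky (2016).

In networked MARL, the usual tool compares the expectations of one function under two product measures (Qu et al., 2020, Lemma 5; Alfano and Rebeschini, 2021, Lemma 11). One could also reach Lemma 2 by proving that comparison, using it for both $P$ and $\pi$, and separately accounting for the dependence of the integrand on $s$. Lemma 1 covers both tasks with a statement about one variable. The matrix $\Pi(\pi)$ appears in the discounted setting as the policy interaction matrix of Zhang et al. (2022). The recent average-reward analysis of Zhang et al. (2026) takes its decay property from Qu et al. (2020).

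Bresler and Nagaraj (2019) and Reinert and Ross (2019) bound differences of Poisson solutions for Glauber dynamics, starting from a series or integral formula for the solution. Our passage from $x\le b+Mx$ to $x\le(I-M)^{-1}b$ is familiar from Dobrushin comparison estimates (see Föllmer, 1982). Deducing solvability from the dimension of the kernel is the finite-dimensional Fredholm alternative.

## Appendix B. Proofs from Section 3

### B.1 Proof of Lemma 1

Let $z,z'$ agree outside $v$. Let $c$ be the midpoint of the largest and smallest values of $F(z',\cdot)$, so that $|F(z',u)-c|\le\frac12\delta_u(F)$ for all $u$. Since $p(\cdot\mid z)$ and $p(\cdot\mid z')$ both have mass one,
$$
G(z)-G(z')=\sum_up(u\mid z)\big[F(z,u)-F(z',u)\big]+\sum_u\big[p(u\mid z)-p(u\mid z')\big]\big[F(z',u)-c\big].
$$
In absolute value, the first sum is at most $\delta_v(F)$ and the second is at most $2\delta_v(p)\cdot\frac12\delta_u(F)$. ∎

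### B.2 Proof of Lemma 2

View $f(y)$ as a function of $(s,a,y)$, with zero oscillation in each $s_i$ and $a_k$. Average out $y_1,\dots,y_n$ in turn against $P_1,\dots,P_n$, applying Lemma 1 each time. No $P_j$ is conditioned on a $y$-variable, so the oscillations in the remaining $y$-variables never increase. The oscillation in $y_j$ is thus at most $\delta_j(f)$ when its turn comes. Adding the $n$ increments, the result $Q(s,a)=\sum_yP(y\mid s,a)f(y)$ satisfies
$$
\delta_{s_i}(Q)\le\sum_jE^{\mathrm s}_{j\leftarrow i}\,\delta_j(f),\qquad
\delta_{a_k}(Q)\le\sum_jE^{\mathrm a}_{j\leftarrow k}\,\delta_j(f).
$$
Now average out $a_1,\dots,a_n$ against $\pi_1,\dots,\pi_n$, which turns $Q$ into $T^\pi f$. No $\pi_k$ is conditioned on an action, so the same reasoning gives
$$
\delta_i(T^\pi f)\ \le\ \delta_{s_i}(Q)+\sum_k\Pi_{k\leftarrow i}(\pi)\,\delta_{a_k}(Q)\ \le\ \sum_jH^\pi_{j\leftarrow i}\,\delta_j(f).\qquad ∎
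$$

### B.3 Proof of Theorem 3

Fix $\pi$, and write $T=T^\pi$ and $M=(H^\pi)^\top$. Then $M\ge0$ and $\rho(M)\le\lambda_\star$.

*(i)* Iterate Lemma 2, using $M\ge0$.

*(ii)* Each term of (2) is at most the sum, and $\bar\lambda<1$, so $0\le M^t\le\bar\lambda^{t}(\bar\lambda I-M)^{-1}$. The entries of $\bar\lambda I-M$ have modulus at most $n+1$, so its cofactors have modulus at most $(n-1)!\,(n+1)^{n-1}$. Its determinant is a product of $n$ eigenvalues, each of modulus at least $\bar\lambda-\lambda_\star$. By Cramer's rule,
$$
\big\|(\bar\lambda I-M)^{-1}\big\|_\infty\ \le\ \frac{n!\,(n+1)^{n-1}}{(\bar\lambda-\lambda_\star)^n}\ =:\ C_{\bar\lambda}.
$$
Thus $C_{\bar\lambda}\ge1$ and $\|M^t\|_\infty\le C_{\bar\lambda}\bar\lambda^t$, and (ii) follows from (i).

*(iii)* For any $h:\mathcal S\to\mathbb R$, subadditivity and Lemma 2 give $\delta(h)\le\delta(h-Th)+M\delta(h)$. Move the last term to the left and multiply by $(I-M)^{-1}=\sum_{t\ge0}M^t\ge0$ to get
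$$
\delta(h)\ \le\ (I-M)^{-1}\,\delta(h-Th). \tag{3}
$$
If $h$ solves (1), then $\delta(h-Th)=\delta(r^\pi)$, and (3) is the claimed bound.

If $h=Th$, then (3) gives $\delta(h)=0$. The kernel of $I-T$ therefore consists exactly of the constants, which proves uniqueness up to a constant.

By rank–nullity, the range of $I-T$ has codimension one. By stationarity it lies in the hyperplane $\{g:\sum_sd^\pi(s)g(s)=0\}$, so it equals that hyperplane. The hyperplane contains $r^\pi-\bar r^\pi$, so (1) has a solution. Finally, a hyperplane determines its normal vector up to scale, so $d^\pi$ is unique. ∎
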